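# Fermat costs: exact rate of convergence and large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallo, Jonckheere and Wences proved a shape theorem for Fermat costs, a first-passage percolation model on $n$ random points whose exponent increases at marks spaced at least $\delta_n$ apart. We determine how far this theorem can be sharpened, for smooth positive densities on closed manifolds of dimension $d\ge2$ and under their conditions on the scales. First, we compute the second-order term, which is an explicit multiple of $1/\log n$. If the density is not constant and the exponent is raised at all positive times, no renormalisation removes this term. Second, the probability of a relative error $\varepsilon$ is $\exp\{-(J(\varepsilon)+o(1))\,n^{1/d}\delta_n\}$. The rate $J$ is given by a variational problem in which paths may wait at a discount in finitely many traps. It is positive, and it is finite for small $\varepsilon$ unless the exponent is constant along paths.

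## 1 Introduction

**A shape theorem with two unspecified scales.** In Euclidean first-passage percolation (FPP), a step between Poisson points costs its length to a power $\alpha>1$ [8, 9]. On a sample from a density $f$, the rescaled passage time converges to a multiple of the Fermat distance $D_\infty$ [7, 10].

Gallo, Jonckheere and Wences [5] let the power grow along the path. After $k$ marks, consecutive marks being at least $\delta_n$ apart, it equals $\alpha+A(k\delta_n)/\log n$. They prove that the resulting cost $C_n$ satisfies

$$
\mathbb P\Big(\sup_{\mathsf d(x,y)\ge b_n}\Big|\frac{n^{(\alpha-1)/d}C_n(x,y)}{\mu\, C_\infty(x,y)}-1\Big|\ge\varepsilon\Big)\le e^{-c_0n^{c_1}} \tag{1.1}
$$

for fixed $\varepsilon$ and large $n$. Here $C_\infty$ is a deterministic asymmetric cost. Two questions remain: how fast may $\varepsilon$ tend to zero, and what are the best $c_0$ and $c_1$? We answer both for $d\ge2$.

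**Comparison with Fermat distances.** For a fixed exponent, polynomial error bounds are known in the homogeneous model [9, 14] and locally on manifolds [6]. For Fermat costs the error is in general of order $1/\log n$ (Theorem 2.1 and Corollary 2.2). When this happens, reaching accuracy $\varepsilon$ with $C_n$ takes a sample of size exponential in $1/\varepsilon$.

For $A\equiv0$ and macroscopically separated pairs, [10] bounds the probability in (1.1) by $\exp(-cn^{1/(d+2\alpha)})$. On the lattice, lower deviations occur at a speed proportional to the distance travelled [11, 16], which here would be $n^{1/d}$. For every non-constant $A$ we find the slower speed $n^{1/d}\delta_n$, even for a single pair (Theorem 2.3). The assumptions of [5] allow this speed to be an arbitrarily small power of $n$.

**Main mathematical challenges.** There are two.

*A moving exponent.* We need a shape theorem with polynomial error that is uniform in the exponent, and a one-sided derivative of the time constant with respect to the exponent.

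*Reuse of a small region.* A path can cross one cheap segment of length $\delta_n$ about $1/\delta_n$ times. We must identify what such segments do in the limit, and rule out every other cause of a deviation at the same speed.

**Organization of the paper.** Section 2 states the results. Section 3 collects estimates for the homogeneous model, which are proved in Appendix A. Sections 4 to 6 prove the theorems. No result of [5] is used.

## 2 Sharp asymptotics for Fermat costs: Main results

### 2.1 Definition of the model

Let $S$ be a Riemannian manifold with distance $\mathsf d$, and let $Q_n$ consist of $n$ independent points with density $f$. Write

$$
N=n^{1/d},\qquad r=r_n=N\delta_n,\qquad a(t)=e^{-A(t)/d},\qquad w=f^{-(\alpha-1)/d},\qquad p_n(t)=\alpha+\frac{A(t)}{\log n}.
$$

A *marked path* from $x$ to $y$ is a finite sequence in $Q_n\cup\{x,y\}$, repetitions allowed, some of whose terms are marked. The first term is marked, and consecutive marks are at distance at least $\delta=\delta_n$. The $k$-th *leg* runs from the $k$-th mark to the next, and the last leg ends at $y$.

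A step $(q,q')$ in leg $k$ costs $\mathsf d(q,q')^{p_n(k\delta)}$. The *microscopic Fermat cost* $C_n(x,y)$ of [5] is the infimum of the total cost. We put $Z_n=N^{\alpha-1}C_n$.

A *trajectory* is a 1-Lipschitz map $\gamma:[0,T]\to S$. The *macroscopic Fermat cost* is

$$
C_\infty(x,y)=\min_\gamma\int_0^Ta(t)\,w(\gamma(t))\,dt, \tag{2.1}
$$

over trajectories from $x$ to $y$ of any duration. In [5] the infimum is over piecewise smooth unit-speed curves. Lemma 5.2 shows that the value is the same. The minimum in (2.1) is attained by Arzelà–Ascoli, and we write $\mathcal G(x,y)$ for the set of minimisers. Taking $A\equiv0$ gives $D_\infty$.

Let $\Xi$ be a unit-intensity Poisson process on $\mathbb R^d$. The *weight* $L_p(\pi)$ of a path $\pi$ is the sum of the $p$-th powers of its step lengths. Let $\mathsf T_p(u,v)$ be the infimum of $L_p$ over paths from $u$ to $v$ with interior vertices in $\Xi$. For $p>1$, Howard and Newman [8] proved that

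$$
\mathsf T_p(0,Re_1)/R\longrightarrow\mu(p)\in(0,\infty)\quad\text{in probability.}
$$

They replace the endpoints by the nearest Poisson points, which is immaterial by (A.1) below. Put $\mu=\mu(\alpha)$ and

$$
f_*=\exp\big(d\,\mu'_+(\alpha)/\mu\big),\qquad I(\lambda)=-\lim_{R\to\infty}\frac1R\log\mathbb P\big(\mathsf T_\alpha(0,Re_1)\le\lambda\mu R\big). \tag{2.2}
$$

The right derivative $\mu'_+$ and the limit exist by Propositions 3.1 and 3.3.

### 2.2 Assumptions

The following hold throughout.

**Assumption 1.** $S$ is smooth, compact, connected, without boundary and of dimension $d\ge2$. The density $f$ is smooth and positive.

**Assumption 2.** $\alpha>1$, and $A:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, with $\bar A=\sup A<\infty$.

**Assumption 3.** $cN^\eta\le r_n\le CN^{\eta'}$ for some $0<\eta<\eta'<1/\alpha$ and $c,C>0$.

**Assumption 4.** $b_n\to0$ and $N^{1-\alpha\eta'}b_n\to\infty$.

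The last two are the scale conditions of [5], with $b_n$ tending to zero. They imply $\delta\le r^\alpha/N=o(b_n)$ for large $n$.

### 2.3 Statements of the main results

**The rate of convergence.** Define

$$
W_p=\mu(p)f^{-(p-1)/d},\qquad V_n(t,z)=a(t)W_{p_n(t)}(z),\qquad \overline C_n(x,y)=\min_\gamma\int_0^TV_n(t,\gamma(t))\,dt .
$$

**Theorem 2.1.**

(i) *There is $c>0$ such that $\mathbb P\big(\sup_{x,y}|Z_n-\overline C_n|>n^{-c}\big)\le e^{-n^c}$ for large $n$.*

(ii) *Almost surely, $\sup_{x,y}|Z_n-\mu C_\infty|=O(1/\log n)$ and, for all $x,y$,*

$$
\log n\,\big(Z_n(x,y)-\mu C_\infty(x,y)\big)\longrightarrow H(x,y):=\frac\mu d\min_{\gamma\in\mathcal G(x,y)}\int_0^TA(t)a(t)\,w(\gamma(t))\log\frac{f_*}{f(\gamma(t))}\,dt .
$$

**Corollary 2.2.** *Suppose that $f$ is not constant and that $A(t)>0$ for all $t>0$. Then, almost surely,*

$$
\liminf_{n\to\infty}\ \log n\cdot\inf_{\kappa>0}\ \sup_{x,y}|\kappa\, C_n(x,y)-C_\infty(x,y)|>0 .
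$$

Thus even a normalising factor chosen with knowledge of the sample and of $f$ cannot improve the rate.

**Large deviations.** A *trap profile* is a function $\lambda:S\to(0,1]$ that equals $1$ outside a finite set, whose points are the *traps*. Its cost and its energy are

$$
C^\lambda(x,y)=\inf_\gamma\int_0^Ta(t)\,\lambda(\gamma(t))\,w(\gamma(t))\,dt,\qquad \mathcal E(\lambda)=\sum_{z:\lambda(z)<1}f(z)^{1/d}I(\lambda(z)).
$$

A trap lowers the price of waiting and does not affect the price of moving. For a non-empty set $\mathcal P$ of pairs of distinct points, let

$$
J_{\mathcal P}(\varepsilon)=\inf\big\{\mathcal E(\lambda):\ C^\lambda(x,y)\le(1-\varepsilon)C_\infty(x,y)\text{ for some }(x,y)\in\mathcal P\big\}.
$$

**Theorem 2.3.** *For every such Borel set $\mathcal P$ and every $\varepsilon\in(0,1)$,*

$$
\lim_{n\to\infty}\frac1{n^{1/d}\delta_n}\log\mathbb P\Big(\sup_{(x,y)\in\mathcal P,\ \mathsf d(x,y)\ge b_n}\Big|\frac{Z_n(x,y)}{\mu C_\infty(x,y)}-1\Big|\ge\varepsilon\Big)=-J_{\mathcal P}(\varepsilon).
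$$

*For upward deviations alone the limit is $-\infty$. The function $J_{\mathcal P}:(0,1)\to(0,\infty]$ is continuous, and $J_{\mathcal P}(\varepsilon)<\infty$ if and only if*

$$
e^{-\bar A/d}D_\infty(x,y)<(1-\varepsilon)C_\infty(x,y)\quad\text{for some }(x,y)\in\mathcal P. \tag{2.3}
$$

If $A$ is not constant, then $C_\infty>e^{-\bar A/d}D_\infty$ off the diagonal, so (2.3) holds for small $\varepsilon$.

When $\mathcal P$ contains all pairs, (2.3) reads $\varepsilon<1-e^{-(\bar A-A(0))/d}$. Indeed $C_\infty/D_\infty\le a(0)$, with equality in the limit $y\to x$. For these $\varepsilon$ and $\delta_n=n^{-(1-\eta)/d}$, the largest exponent in (1.1) is therefore $c_1=\eta/d$, and the supremum of the valid constants $c_0$ is then $J_{\mathcal P}(\varepsilon)$.

**Remark 2.4.** Let $f\equiv f_0$, $\mathcal P=\{(x,y)\}$, $D=\mathsf d(x,y)$ and $F(t)=\int_0^ta$. A trajectory that spends time $\tau$ in traps costs at least $w\,[F(D+\tau)-(1-\min\lambda)F(\tau)]$. A single trap at $x$ attains this bound. Hence, with $I(0)=\infty$,

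$$
J_{\mathcal P}(\varepsilon)=f_0^{1/d}\,I\Big(1-\inf_{\tau>0}\frac{F(D+\tau)-(1-\varepsilon)F(D)}{F(\tau)}\Big).
$$

The infimum is at least $e^{-\bar A/d}$, so $J_{\mathcal P}(0+)>0$. Arbitrarily small deviations already require a trap of fixed depth.

**Scaling heuristics.** Near $z$, steps have length about $(nf(z))^{-1/d}$. Raising the exponent by $A/\log n$ multiplies their cost by about $e^{-A/d}f(z)^{-A/(d\log n)}$. The limit $C_\infty$ retains only the first factor.

A segment of length $\delta$ comprises about $r$ steps, so making it cheap has probability $e^{-\Theta(r)}$. Shuttling along it turns this local event into a macroscopic gain.

### 2.4 Proof overview and structure

- **Step 1: Microscopic to mesoscopic** (Section 4). We transfer the homogeneous estimates to small balls of $S$.
- **Step 2: Mesoscopic to macroscopic** (Section 5). We bound $Z_n$ from both sides, deterministically, in terms of these local quantities.
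- **Step 3: Concluding** (Section 6). Theorem 2.1 follows on the event that no ball is atypical. For Theorem 2.3 we collapse the atypical balls to traps and, conversely, plant prescribed traps.

## 3 Preliminaries and further notation

Constants $c,C>0$ may change from line to line and do not depend on $n$, $R$ or the exponent $p$. Balls are closed, probability spaces are complete, and $n$ and $R$ are large.

Given a point set $X$, an *$X$-path* is a path whose interior vertices lie in $X$. A path is *almost in $X$* if all its vertices lie in $X\cup\{x,y\}$ for some two points $x,y$. Let $\mathcal A=[\frac{1+\alpha}2,\alpha+1]$.

**Proposition 3.1.** *For some $C$, the function $\mu(p)-Cp^2$ is concave on $\mathcal A$. In particular, $\mu(\cdot)$ is Lipschitz on $[\alpha,\alpha+\frac12]$ and has a right derivative at $\alpha$.*

**Proposition 3.2.** *There are $c,K>0$ such that, with probability at least $1-e^{-R^c}$, the following hold for all $p\in[\alpha,\alpha+\frac12]$ and all $u,v\in B(0,R)$.*

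(i) *Some $\Xi$-path from $u$ to $v$ in $B(0,KR)$ has $L_p\le\mu(p)|u-v|+R^{1-c}$.*

(ii) *Every path from $u$ to $v$ in $B(0,R)$ that is almost in $\Xi$ has $L_p\ge\mu(p)|u-v|-R^{1-c}$.*

**Proposition 3.3.** *The limit $I$ in (2.2) exists. It is finite, convex and non-increasing on $(0,\infty)$, positive exactly on $(0,1)$, and $I(0+)=\infty$. Moreover, let $\lambda\in(0,1)$.*

(i) *Let $s_R\to0$. Consider the event that some path in $B(0,5R)$, almost in $\Xi$, has ends $u,v$ with $|u-v|\ge R$ and satisfies $L_p\le\lambda\mu|u-v|$ for some $p\in[\alpha,\alpha+s_R]$. Its probability is at most $e^{-(I(\lambda)-o(1))R}$.*

(ii) *For $\xi>0$ there is $C$ such that, with probability at least $e^{-(I(\lambda)+\xi)R-C}$, some path with all vertices in $\Xi\cap B(0,2R)$ has ends at distance at least $R$, steps of length at most $C$, and $L_\alpha\le\lambda\mu R+C$.*

By Proposition 3.1, $V_n$ is bounded above and away from zero, and

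$$
V_n(t,z)\text{ is non-increasing in }t,\qquad |V_n(t,z)-V_n(t',z')|\le C|A(t)-A(t')|+C\,\mathsf d(z,z'). \tag{3.1}
$$

The monotonicity holds because $b\mapsto-b/d+\log W_{\alpha+b/\log n}(z)$ has slopes $-1/d+O(1/\log n)$.

For a path in $S$, let $\widetilde L_p=N^{p-1}\sum_i\mathsf d(q_i,q_{i+1})^p$. Since $N^{\alpha-p_n(t)}=a(t)$,

$$
Z_n(x,y)=\inf\sum_ka(k\delta)\,\widetilde L_{p_n(k\delta)}(\text{leg }k). \tag{3.2}
$$

All these exponents lie in $\mathcal A_n=[\alpha,\alpha+\bar A/\log n]$. We call an event *negligible* if its probability is at most $\exp(-rn^c)$ for some $c>0$.

## 4 Step 1: Microscopic to mesoscopic

### 4.1 Poisson comparison

Realise $Q_n$ and Poisson processes $\Pi^\pm$ of intensities $(n\pm n^{4/5})f$ as initial segments of one i.i.d. sequence. The event

$$
\Omega_n=\{\Pi^-\subset Q_n\subset\Pi^+\}
$$

fails with probability at most $2e^{-cn^{3/5}}$. This is negligible because $r\le n^{1/2}$.

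On $B(z,5\delta)$ use the charts

$$
\phi^\pm=\big(1\pm C(\delta+n^{-1/5})\big)\,(nf(z))^{1/d}\exp_z^{-1}.
$$

For $C$ large, $\phi^+(\Pi^+)$ has intensity at most $1$ and $\phi^-(\Pi^-)$ has intensity at least $1$. On the image of the chart, the first can therefore be coupled inside $\Xi$, and the second so as to contain $\Xi$.

Both charts multiply distances by $(1+O(n^{-c}))Nf(z)^{1/d}$. Hence a path $\pi$ with ends $u\neq v$ satisfies

$$
\frac{\widetilde L_p(\pi)}{W_p(z)\,\mathsf d(u,v)}=\big(1+O(n^{-c})\big)\frac{L_p(\phi^\pm\pi)}{\mu(p)\,|\phi^\pm u-\phi^\pm v|}. \tag{4.1}
$$

### 4.2 Cheap regions

Define the *local price*

$$
\Lambda(z)=1\wedge\inf\frac{\widetilde L_p(\pi)}{W_p(z)\,\mathsf d(u,v)} .
$$

The infimum runs over $p\in\mathcal A_n$ and over paths $\pi$ in $B(z,4\delta)$, almost in $\Pi^+$, whose ends satisfy $\mathsf d(u,v)\ge\delta$. It depends only on $\Pi^+\cap B(z,4\delta)$. Put

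$$
g=r^{2/3},\qquad \delta'=\delta+\delta^2+2g/N=(1+O(n^{-c}))\,\delta .
$$

**Lemma 4.1.** *Fix $\lambda\in(0,1)$ and $\xi>0$. Uniformly in $z\in S$:*

(i) *$\mathbb P(\Lambda(z)<1-n^{-c})\le e^{-n^c}$.*

(ii) *$\mathbb P(\Lambda(z)<\lambda)\le\exp\{-r(f(z)^{1/d}I(\lambda)-o(1))\}$.*

(iii) *Let $\mathcal T(z,\lambda)$ be the event that some path with all vertices in $\Pi^-\cap B(z,3\delta)$ has ends at distance at least $\delta'$ and satisfies $\widetilde L_p\le(\lambda+\xi)W_\alpha(z)\delta$ for all $p\in\mathcal A_n$. Then*

$$
\mathbb P(\mathcal T(z,\lambda))\ge\exp\{-r(f(z)^{1/d}I(\lambda)+\xi)\}.
$$

*Proof.* Use (4.1) and the couplings above. Part (i) follows from Proposition 3.2(ii) with $R=5rf(z)^{1/d}$.

Parts (ii) and (iii) follow from Proposition 3.3 with $R=(1+o(1))rf(z)^{1/d}$, using the continuity of $I$ and $\mu(\cdot)$. In (iii) the steps in the chart are at most $C$, so $L_p\le C^{p-\alpha}L_\alpha=(1+o(1))L_\alpha$ for all $p\in\mathcal A_n$. ∎

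### 4.3 Expensive regions

Let $\mathcal H$ be the event that every point of $S$ is within $g/N$ of $\Pi^-$. Its complement has probability at most $Cne^{-cg^d}$, which is negligible because $d\ge2$. On $\mathcal H$, any two points $u,v$ are joined by a $\Pi^-$-path with

$$
\widetilde L_p\le Cg^{\alpha-1}\,\mathsf d(u,v)\qquad(p\in\mathcal A_n). \tag{4.2}
$$

To see this, use one step if $\mathsf d(u,v)\le g/N$, and otherwise use $\lceil N\mathsf d(u,v)/g\rceil$ steps of length at most $3g/N$.

Let $h=r^{\min(1,\alpha-1)/3}/N$, so that $g^{\alpha-1}h\le r^{\alpha-1}/N$. Let $\mathcal Y$ be a maximal $h$-separated subset of $S$. For a small fixed $c>0$, call $z\in\mathcal Y$ *good* if both of the following hold:

- Every point of $B(z,4h)$ is within $n^{-c}h$ of $\Pi^-$.
- For all $u,v\in B(z,4h)$ and $p\in\mathcal A_n$, some $\Pi^-$-path from $u$ to $v$ in $B(z,6Kh)$ has $\widetilde L_p\le W_p(z)\mathsf d(u,v)+n^{-c}h$.

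Otherwise $z$ is *bad*. Let $\mathsf B$ be the number of bad points. The events $\mathcal H$, $\{\mathsf B=0\}$ and $\mathcal T(z,\lambda)$ are all increasing in $\Pi^-$.

**Lemma 4.2.** *$\mathbb P(\mathsf B>0)\le e^{-n^c}$, and the event $\{\mathsf B>r\}$ is negligible.*

*Proof.* By Proposition 3.2(i), (4.1) and the Poisson void probability, each point is bad with probability at most $e^{-n^c}$. Also $|\mathcal Y|\le n$, which gives the first claim.

Among more than $r$ bad points, some $\lceil cr\rceil$ have disjoint balls $B(z,6Kh)$. By independence, this has probability at most $(ne^{-n^c})^{cr}$. ∎

## 5 Step 2: Mesoscopic to macroscopic

### 5.1 Lower bound

Let $\mathcal Z$ be a maximal $\delta$-separated subset of $S$, and put

$$
\Lambda^*(u)=\min\{\Lambda(z):z\in\mathcal Z\cap B(u,4\delta)\}.
$$

**Lemma 5.1.** *On $\Omega_n$, for all $x,y$,*

$$
Z_n(x,y)\ge(1-C\delta)\inf_\gamma\int_0^TV_n(t,\gamma(t))\,\Lambda^*(\gamma(t))\,dt-C\delta .
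$$

*Proof.* Take a marked path and cut each leg into pieces. A piece starting at $v$ is stopped at its first vertex at distance at least $\delta$ from $v$. We call the step to that vertex its *exit step*. Whatever remains of the leg after the last cut is attached to the last piece.

Every leg has at least one piece, except possibly the last leg. If the last leg has none, discard it. Its start is then within $\delta$ of $y$.

Build a trajectory $\gamma$ as follows.

1. Wait at $x$ for time $\delta$.
2. For each piece, with ends $v,v'$, follow a minimising geodesic from $v$ to $v'$ at constant speed in time $s=\max(\delta,\mathsf d(v,v'))$.
3. Go to $y$, in time at most $\delta$.

Stages 1 and 3 contribute $O(\delta)$ to the integral. A piece of leg $k$ is run at times $t\ge k\delta$, when $V_n(t,\cdot)\le V_n(k\delta,\cdot)$. Write $p=p_n(k\delta)$.

Suppose first that the exit step has length $j>\delta$. Then $s\le3j$, and the piece has $\widetilde L_p\ge r^{\alpha-1}j\ge s\max W_p$.

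Otherwise choose $z\in\mathcal Z\cap B(v,\delta)$. The piece and its geodesic lie in $B(z,4\delta)$, and $\widetilde L_p\ge\Lambda(z)W_p(z)s$. This follows from the definition of $\Lambda(z)$, applied to the whole piece if $\mathsf d(v,v')\ge\delta$, and to its part ending with the exit step if not.

In both cases, (3.1) shows that $a(k\delta)\widetilde L_p$ is at least $1-C\delta$ times the corresponding part of the integral. Now sum over the pieces and use (3.2). ∎

### 5.2 Upper bound

Let $\tau_0$ be half the injectivity radius of $S$.

**Lemma 5.2.** *Let $0<\tau\le\tau_0$. Extend a trajectory $\gamma$ by a constant up to the next multiple $T'$ of $\tau$. There is a unit-speed curve $\Gamma$ on $[0,T']$ that agrees with $\gamma$ at multiples of $\tau$ and is a minimising geodesic between consecutive multiples of $\tau/2$. In particular, $\mathsf d(\Gamma(t),\gamma(t))\le\tau$ for all $t$.*

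*Proof.* Let $\mathsf d(u,v)\le\tau$. The sphere of radius $\tau/2$ about $u$ is connected. On it, $\mathsf d(\cdot,v)$ takes the values $|\tau/2-\mathsf d(u,v)|$ and $\tau/2+\mathsf d(u,v)$, so it also takes the value $\tau/2$. Join $u$ to $v$ through such a point. ∎

**Lemma 5.3.** *Fix $T_0$. On $\Omega_n\cap\mathcal H$, for every trajectory $\gamma$ from $x$ to $y$ of duration $T\le T_0$ and every positive multiple $\tau\le\tau_0$ of $2\delta'$,*

$$
Z_n(x,y)\le\int_0^TV_n(t,\gamma(t))\,dt+C\Big[n^{-c}T+\tau+\frac{r^\alpha}N\Big(1+\frac{\mathsf B}r\Big(1+\frac T\tau\Big)\Big)\Big].
$$

*Proof.* Take $\Gamma$ from Lemma 5.2 and let $z_k=\Gamma(k\delta')$ for $0\le k\le m=T'/\delta'$. Consecutive points $z_k$ are at distance exactly $\delta'$. Write $\bar u$ for a point of $\Pi^-$ nearest to $u$.

Our path visits $x,\bar z_0,\dots,\bar z_m,y$, with marks at $x,\bar z_1,\dots,\bar z_m$. Consecutive marks are at distance at least $\delta+\delta^2$. The first and last steps cost $O(r^\alpha/N)$.

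To join $\bar z_{k-1}$ to $\bar z_k$, divide the geodesic from $z_{k-1}$ to $z_k$ into equal arcs of length between $h/2$ and $h$. Call an arc good if the point of $\mathcal Y$ nearest to its start is good. For a good arc with ends $u,v$, we can join $\bar u$ to $\bar v$ with

$$
\widetilde L_p\le(1+Cn^{-c})W_p(z_k)\,\mathsf d(u,v).
$$

For a maximal run of bad arcs with ends $u,v$, we have $\mathsf d(\bar u,\bar v)\le C\mathsf d(u,v)$. Indeed, either one end belongs to a good arc and is within $h$ of $\Pi^-$, or the run has length $\delta'\ge g/N$. We cross such a run using (4.2). Thus, if $\mathsf B_k$ arcs are bad, the passage from $\bar z_{k-1}$ to $\bar z_k$ contributes at most

$$
(1+Cn^{-c})V_n(k\delta,z_k)\,\delta'+Cr^{\alpha-1}N^{-1}\mathsf B_k \tag{5.1}
$$

to (3.2). A bad point of $\mathcal Y$ spoils $O(1)$ arcs on each of the $2T'/\tau$ minimising geodesics that form $\Gamma$. Hence $\sum_k\mathsf B_k\le C\mathsf B(1+T/\tau)$.

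Finally, let $\vartheta=\delta/\delta'=1-O(n^{-c})$. By (3.1),

$$
\sum_kV_n(k\delta,z_k)\,\delta'\le\int_0^TV_n(\vartheta t,\gamma(t))\,dt+C\tau .
$$

Replacing $\vartheta t$ by $t$ changes the integral by at most

$$
C\int_0^T\big(A(t)-A(\vartheta t)\big)\,dt\le C(1-\vartheta)\bar AT .
$$

This proves the lemma. ∎

## 6 Final step: Proofs of the main results

### 6.1 The rate of convergence

*Proof of Theorem 2.1.* Minimisers for $\overline C_n$ and for $C_\infty$ have duration at most $C\mathsf d(x,y)$.

By Lemmas 4.1(i) and 4.2, with probability at least $1-e^{-n^c}$ the event $\Omega_n\cap\mathcal H$ holds, $\mathsf B=0$, and $\Lambda^*\ge1-n^{-c}$ everywhere. Lemma 5.1 and Lemma 5.3 with $\tau=2\delta'$ then give (i), because $\delta$ and $r^\alpha/N$ are polynomially small.

By Borel–Cantelli, it suffices to prove (ii) with $\overline C_n$ in place of $Z_n$. Uniformly in $t$ and $z$,

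$$
V_n(t,z)=\mu\,a(t)w(z)\Big[1+\frac{A(t)\log(f_*/f(z))}{d\log n}+o\Big(\frac1{\log n}\Big)\Big]. \tag{6.1}
$$

This gives the uniform bound. The rest is the usual envelope argument [4]. Inserting any $\gamma\in\mathcal G(x,y)$ in the definition of $\overline C_n$ shows that the upper limit is at most $H(x,y)$.

For the lower limit, let $\gamma_n$ minimise $\overline C_n(x,y)$. Its cost in (2.1) is at least $C_\infty(x,y)$, so

$$
\log n\,\big(\overline C_n-\mu C_\infty\big)(x,y)\ge\frac\mu d\int A\,a\,w(\gamma_n)\log\frac{f_*}{f(\gamma_n)}\,dt+o(1).
$$

Every subsequence has a further subsequence along which the durations converge and $\gamma_n$ converges uniformly. The limit lies in $\mathcal G(x,y)$ by (6.1). Hence the lower limit is at least $H(x,y)$. ∎

*Proof of Corollary 2.2.* The ratio $H/(\mu C_\infty)$ is a weighted average of $d^{-1}A(t)\log(f_*/f(\gamma(t)))$ along a trajectory of duration at most $C\mathsf d(x,y)$. As $y\to x$, it tends to $d^{-1}A(0)\log(f_*/f(x))$.

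If $A(0)>0$, this limit is a non-constant function of $x$. If $A(0)=0$, the limit is zero, while the ratio is non-zero for $y\ne x$ close to any $x$ with $f(x)\ne f_*$.

In either case there are pairs $(x,y)$ and $(x',y')$ with different ratios. By Theorem 2.1, almost surely,

$$
\frac{C_n(x,y)}{C_n(x',y')}=\frac{C_\infty(x,y)}{C_\infty(x',y')}\Big(1+\frac{b+o(1)}{\log n}\Big)\quad\text{with }b\neq0 .
$$

The left side is unchanged when $C_n$ is multiplied by $\kappa$, and the corollary follows. ∎

### 6.2 The rate function

Write $J=J_{\mathcal P}$. Since $I(0+)=\infty$, the bound $\mathcal E(\lambda)\le M$ forces $\min\lambda\ge\lambda_M$ for some $\lambda_M>0$.

**Lemma 6.1.** *$J$ is positive and continuous, and $J(\varepsilon)<\infty$ if and only if (2.3) holds.*

*Proof.* We have $C^\lambda\ge(\min\lambda)C_\infty$, so $J(\varepsilon)\ge(\min f)^{1/d}I(1-\varepsilon)>0$.

The function $J$ is non-decreasing. Continuity therefore follows from this claim: given $M$ and $\varepsilon_0>0$, there is $C$ such that

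$$
J(\varepsilon+s)\le J(\varepsilon)+Cs\quad\text{whenever }\varepsilon\ge\varepsilon_0,\ J(\varepsilon)<M,\ 0<s\le1/C. \tag{6.2}
$$

To prove it, let $\mathcal E(\lambda)<M$ and $C^\lambda(x,y)\le(1-\varepsilon)C_\infty(x,y)$. Since $\lambda$ is lower semicontinuous, a minimising trajectory $\gamma$ exists. Write $\int a\,w(\gamma)=U_1+U_2$, where $U_1$ comes from the times at which $\lambda(\gamma)\le1-\varepsilon/2$. Then

$$
U_1+U_2\ge C_\infty(x,y),\qquad(1-\varepsilon/2)U_2\le(1-\varepsilon)C_\infty(x,y),
$$

so $U_1\ge\varepsilon C_\infty(x,y)/2$.

Lower $\lambda$ by $2s/\varepsilon$ at every trap with $\lambda\le1-\varepsilon/2$. The cost falls by at least $sC_\infty(x,y)$. The number of these traps is bounded in terms of $M$ and $\varepsilon_0$, and $I$ is Lipschitz on $[\lambda_M/2,1]$. So the energy rises by at most $Cs$, which proves (6.2).

A trajectory has zero speed at almost every time spent in a trap. Hence $C^\lambda\ge e^{-\bar A/d}D_\infty$. Together with (6.2), this shows that $J(\varepsilon)<\infty$ implies (2.3).

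Conversely, one trap at $x$ gives $C^\lambda(x,y)\le\lambda(x)w(x)\tau+a(\tau)D_\infty(x,y)$ for every $\tau$. Take $\tau$ large and then $\lambda(x)$ small. ∎

### 6.3 Proof of Theorem 2.3

**Upward deviations.** Work on $\Omega_n\cap\mathcal H\cap\{\mathsf B\le r\}$, whose complement is negligible. Fix a small $\xi>0$ and let $D=\mathsf d(x,y)\ge b_n$. Apply Lemma 5.3 to some $\gamma\in\mathcal G(x,y)$, with $\tau\in[\xi D/2,\xi D]$. By (6.1),

$$
Z_n(x,y)\le\mu C_\infty(x,y)+C(\xi+o(1))D+\frac{Cr^\alpha}{\xi N}.
$$

The last term is $o(b_n)$, and $C_\infty(x,y)\ge cD$. For small $\xi$ this excludes an upward deviation of size $\varepsilon$, for all pairs at once.

**Upper bound on the probability.** Fix $\varepsilon'<\varepsilon$ and $0<M<J(\varepsilon')$. Let $\xi>0$ be small, with $1/\xi$ an integer. Call $z\in\mathcal Z$ *deep* if $\Lambda(z)<1-\xi$. For such $z$, let $\widehat\Lambda(z)\in\{\xi,\dots,1-\xi\}$ be the smallest multiple of $\xi$ exceeding $\Lambda(z)$.

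Let $G$ be the event that every $9\delta$-separated set $Y$ of deep points satisfies

$$
\sum_{z\in Y}f(z)^{1/d}I(\widehat\Lambda(z))\le M .
$$

Each term is at least $(\min f)^{1/d}I(1-\xi)>0$. So a failure of $G$ is witnessed by a set of at most $k=k(M,\xi)$ points. There are polynomially many such sets and boundedly many choices of the values $\widehat\Lambda$. The local prices in a $9\delta$-separated set are independent. Lemma 4.1(ii) therefore gives

$$
\mathbb P(G^c)\le e^{-(M-o(1))r}.
$$

We show that no downward deviation occurs on $G\cap\Omega_n$.

*Selecting the traps.* Inspect the deep points in order of increasing $\Lambda$, and keep a point if it is more than $9\delta$ from all those already kept. The resulting set $Y$ has at most $k$ points. With $\rho=13\delta$, it has the following property:

$$
\text{if }\Lambda^*(u)<1-\xi,\text{ then some }z\in Y\cap B(u,\rho)\text{ has }\Lambda(z)\le\Lambda^*(u). \tag{6.3}
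$$

As long as two points of $Y$ are within $5\rho/\xi$ of each other, delete the one with the larger price and multiply $\rho$ by $1+5/\xi$. This preserves (6.3) and ends after at most $k$ deletions, with $\rho=O(\delta)$.

Define $\lambda=\widehat\Lambda$ on $Y$ and $\lambda=1$ elsewhere. Then $\mathcal E(\lambda)\le M$.

*Collapsing the cheap balls.* In polar normal coordinates about each $z\in Y$, replace the radius $s$ by $\min\{s,(1+\xi)(s-\rho)_+\}$. This changes nothing outside the disjoint balls $B(z,2\rho/\xi)$. The resulting map $\Psi:S\to S$ is $(1+2\xi)$-Lipschitz for large $n$, moves points by at most $\rho$, and sends $B(z,\rho)$ to $z$. By (6.3),

$$
\Lambda^*(u)\ge\lambda(\Psi u)-\xi\ge(1-\xi/\lambda_M)\,\lambda(\Psi u)\qquad\text{for all }u .
$$

For any trajectory $\gamma$ from $x$ to $y$, the map $t\mapsto\Psi(\gamma(t/(1+2\xi)))$ is again a trajectory. Its ends can be joined to $x$ and $y$ at cost $O(\delta)$. Slowing down and delaying only decrease the factor $a$. Lemma 5.1 and (6.1) therefore give

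$$
Z_n(x,y)\ge\Big(\frac{1-\xi/\lambda_M}{1+2\xi}-o(1)\Big)\mu\,C^\lambda(x,y)-O(\delta)\qquad\text{for all }x,y .
$$

Since $\mathcal E(\lambda)<J(\varepsilon')$, we have $C^\lambda>(1-\varepsilon')C_\infty$ on $\mathcal P$. Also $\delta=o(b_n)$. For small $\xi$, a downward deviation of size $\varepsilon$ is thus impossible.

Let $M\uparrow J(\varepsilon')$ and then $\varepsilon'\uparrow\varepsilon$. By Lemma 6.1, the upper limit in the theorem is at most $-J(\varepsilon)$.

**Lower bound on the probability.** We may assume $J(\varepsilon)<\infty$. Fix $\varepsilon'>\varepsilon$, a profile $\lambda$ and a pair $(x,y)\in\mathcal P$ with $C^\lambda(x,y)\le(1-\varepsilon')C_\infty(x,y)$. Fix also $\xi>0$.

*Choosing a trajectory.* There is a trajectory $\gamma$ of cost at most $C^\lambda(x,y)+\xi$ that receives the discount only on finitely many disjoint closed intervals, during each of which it rests at a trap.

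To obtain it, split a minimiser into short time intervals, each meeting at most one trap. Within each interval, gather the time spent at the trap into a single wait. This is possible because the speed vanishes almost everywhere on that set of times. The change in cost tends to zero with the mesh.

*Planting the traps.* Let $G'$ be the intersection of $\mathcal H$, $\{\mathsf B=0\}$ and the events $\mathcal T(z,\lambda(z))$ over all traps $z$. By the Harris inequality (see Appendix A) and Lemmas 4.1(iii) and 4.2,

$$
\mathbb P(G'\cap\Omega_n)\ge\exp\{-r(\mathcal E(\lambda)+C\xi)\},
$$

where $C$ may depend on $\lambda$.

On $G'\cap\Omega_n$, take the marked path of Lemma 5.3 for $\gamma$, with $\tau=2\delta'$. For each wait at a trap $z$, consider the block of marks $\bar z_k$ with $k\delta'$ in the interior of the waiting interval.

- Replace the first and last marks of the block by a point of $\Pi^-$ at distance between $6\delta$ and $7\delta$ from $z$.
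- Replace the other marks alternately by the two ends of the planted path, and shuttle along that path.

The marks adjacent to the block lie in $B(z,4\delta)$, so the new marking is admissible. The four legs at the junctions cost $O(r^\alpha/N)=o(1)$ by (4.2). A shuttling leg with index $k$ costs at most $a(k\delta)(\lambda(z)+\xi)W_\alpha(z)\delta$. All remaining legs obey (5.1) with $\mathsf B_k=0$. Summing,

$$
Z_n(x,y)\le\mu\,C^\lambda(x,y)+C\xi+o(1).
$$

For small $\xi$ this is below $(1-\varepsilon)\mu C_\infty(x,y)$, and $\mathsf d(x,y)\ge b_n$ for large $n$. Let $\xi\downarrow0$, optimise over $\lambda$, and let $\varepsilon'\downarrow\varepsilon$. By Lemma 6.1, the lower limit is at least $-J(\varepsilon)$. ∎

**Remark 6.2 (Euclidean Fermat costs).** If $S$ is smoothly and isometrically embedded in a Euclidean space, [5] also defines $C_n$ with the ambient distance $\mathsf d_E$. All our results hold for that version. Indeed, $c\,\mathsf d\le\mathsf d_E\le\mathsf d$ and $\mathsf d_E=\mathsf d+O(\mathsf d^3)$.

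In Lemma 5.1, a $\mathsf d_E$-admissible marking is $\mathsf d$-admissible, local weights change by a factor $1+O(\delta^2)$, and long steps change by a bounded factor. In our constructions, consecutive marks are at $\mathsf d$-distance between $\delta+\delta^2$ and $11\delta$. They are therefore $\mathsf d_E$-admissible, and the steps only become cheaper.

## Appendix A. Proofs of auxiliary results

We use four standard tools.

- **Harris inequality** [13, Theorem 20.4]. Increasing events of a Poisson process are positively correlated.
- **Mecke formula** [13, Theorem 4.4]. For $F\ge0$, the expected sum of $F(q_1,\dots,q_k,\Xi\setminus\{q_1,\dots,q_k\})$ over distinct points of $\Xi$ equals $\int\mathbb EF(q_1,\dots,q_k,\Xi)\,dq$.
- **BK inequality** [2]. Let $E_1,\dots,E_k$ be increasing events determined by a bounded region. The probability that $\Xi$ has disjoint subsets belonging to $E_1,\dots,E_k$ respectively is at most $\prod_i\mathbb P(E_i)$.
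- **Talagrand's inequality** [15, Theorem 4.1.1]. On a product space, $\mathbb P(E)\,\mathbb P(d_E\ge u)\le e^{-u^2/4}$, where $d_E(\omega)=\sup_{\|v\|_2\le1}\inf_{\omega'\in E}\sum_iv_i\mathbf 1\{\omega_i\ne\omega_i'\}$.

We also use a consequence of Minkowski's inequality:

$$
\text{moving one vertex of a path by }s\text{ changes }L_p^{1/p}\text{ by at most }2s. \tag{A.1}
$$

The methods below are adapted from earlier work. The path counting and the use of Talagrand's inequality follow [10]. Empty regions around geodesic steps appear in [9], and the count of long steps is of the kind used for greedy lattice animals [3]. The skeleton argument and the construction of $I$ follow Kesten's lattice arguments [11, 12]; see also [1]. We give proofs because we need uniformity in $p$.

### A.1 Bounding path sizes

**Lemma A.1.** *There are $\theta,K,c>0$ with the following properties.*

(a) *With probability at least $1-e^{\theta t-j}$, no self-avoiding $\Xi$-path from $0$ with more than $j$ steps has $L_p\le t$ for some $p\in\mathcal A$.*

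(b) *Let $|z|\le R$. With probability at least $1-e^{-R^c}$, for every $p\in\mathcal A$ the infimum $\mathsf T_p(0,z)$ is attained. Moreover, every self-avoiding minimiser has weight, number of steps and Euclidean length at most $KR$.*

*Proof.* Choose $\theta$ with $\int\exp(-\theta\min_{p\in\mathcal A}|z|^p)\,dz\le e^{-1}$. The Mecke formula and Markov's inequality, applied to the first $j$ steps, give (a).

For (b), visit in order the points of $\Xi$ in a cylinder of unit cross-section around $[0,z]$. Outside an event of probability $e^{-cR}$, this path has weight at most $C\sum_{i\le2R}(1+X_i)^{\alpha+1}$ for all $p\in\mathcal A$, where the $X_i$ are i.i.d. exponential variables.

Truncate the terms at $R^{1/4}$ and apply Hoeffding's inequality. The sum is at most $CR$ with probability at least $1-e^{-R^c}$. Part (a) now bounds the number of steps of every competing self-avoiding path, and $s\le1+s^p$ bounds its length. In particular, there are only finitely many competitors. ∎

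### A.2 Proof of Proposition 3.1

Choose $\zeta>0$ with $2(\frac12+\zeta)^p<1$ and $(1+2\zeta)^p<2$ for all $p\in\mathcal A$. To each step $e$ of a minimiser, attach the ball of radius $\zeta|e|$ about its midpoint.

This ball contains no point of $\Xi$, since inserting such a point would lower the weight. The balls of two different steps $e,e'$ are disjoint. Otherwise one could jump from the start of the earlier step to the end of the later one, at weight at most

$$
(\tfrac12+\zeta)^p(|e|+|e'|)^p<|e|^p+|e'|^p .
$$

Fix $p$, and let $G$ be the event of Lemma A.1(b) for $z=Re_1$. Let $\nu_L$ count the steps of length at least $L$ in a self-avoiding minimiser, where $L$ is an integer above a large constant.

Suppose that $G$ holds and $\nu_L\ge k$. Rounding midpoints gives $c_1,\dots,c_k\in\mathbb Z^d$ with $\sum_i|c_i-c_{i-1}|\le2KR$, where $c_0=0$. The balls $B(c_i,\zeta L/2)$ are disjoint and empty. For $s=L^{-\alpha-4}$, the number of such sequences is at most

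$$
e^{2sKR}\Big(\sum_{c\in\mathbb Z^d}e^{-s|c|}\Big)^k\le e^{2sKR}(Cs^{-d})^k .
$$

Consequently,

$$
\mathbb P(G,\ \nu_L\ge k)\le e^{2sKR}\big(Cs^{-d}e^{-cL^d}\big)^k\le e^{2sKR-Lk}.
$$

Summing over $k$ gives $\mathbb E[\nu_L;G]\le4KRL^{-\alpha-4}+Ce^{-L/2}$. Summing over $L$ gives

$$
\mathbb E\Big[\sum_e\big(1+|e|^{\alpha+2}\big);G\Big]\le CR .
$$

So, with probability at least $1/2$, the minimiser satisfies $\partial_q^2L_q=\sum_e|e|^q\log^2|e|\le CR$ for all $q\in\mathcal A$. Use it as a competitor at exponents $p\pm u\in\mathcal A$ and let $R\to\infty$. This yields

$$
\mu(p+u)+\mu(p-u)-2\mu(p)\le Cu^2 .
$$

Thus $\mu(p)-Cp^2$ is midpoint concave. It is bounded by Lemma A.1(b), hence concave. ∎

### A.3 Point-to-point estimates

**Lemma A.2.** *Uniformly in $p\in[\alpha,\alpha+\frac12]$,*

$$
\mathbb P\big(|\mathsf T_p(0,Re_1)-\mu(p)R|>R^{1-c}\big)\le e^{-R^c}.
$$

*Moreover, for each $\lambda<1$, the probability $\mathbb P(\mathsf T_\alpha(0,Re_1)\le\lambda\mu R)$ decays exponentially in $R$.*

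*Proof.* **Concentration.** Let $g=R^{1/(8\alpha+12)}$, and let $\mathsf T'$ be the passage time using only $\Xi'=\Xi\cap B(0,KR)$. Let $G$ be the event that:

- every point of $B(0,KR)$ is within $g$ of $\Xi'$;
- each cube of the unit lattice holds at most $g$ points of $\Xi'$;
- $\mathsf T'$ has a self-avoiding minimiser with at most $KR$ steps, each of length at most $g$.

By Lemma A.1, the empty balls of Section A.2 and Poisson tail bounds, $G$ holds and $\mathsf T'=\mathsf T_p(0,Re_1)$ with probability at least $1-e^{-R^c}$.

Take as coordinates the restrictions of $\Xi'$ to the unit cubes. For $\omega\in G$, let $v_i$ count the interior vertices of its minimiser in cube $i$. Then $\sum_iv_i^2\le gKR$. If also $\omega'\in G$, move each such vertex to a nearest point of $\omega'$. This shows that

$$
\mathsf T'(\omega')\le\mathsf T'(\omega)+2(3g)^p\sum_iv_i\mathbf 1\{\omega_i\ne\omega'_i\}.
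$$

Talagrand's inequality gives, for every $t$,

$$
\mathbb P(G,\ \mathsf T'\le t)\;\mathbb P(G,\ \mathsf T'\ge t+R^{3/4})\le e^{-cR^{1/4}} .
$$

So $\mathsf T_p(0,Re_1)$ concentrates about a median. Since it is at most $R^p$, it also concentrates about its mean.

Let $m_p(R)$ be the expected passage time between the points of $\Xi$ nearest to $0$ and to $Re_1$. By (A.1), it differs from $\mathbb E\mathsf T_p(0,Re_1)$ by $O(R^{1-1/p})$. We have therefore found $\kappa\in(0,1)$ such that

$$
\mathbb P\big(|\mathsf T_p(0,Re_1)-m_p(R)|\ge R^{1-\kappa}\big)\le e^{-R^\kappa}. \tag{A.2}
$$

The function $m_p$ is subadditive and at most $C(1+R)$. By Fatou's lemma, $m_p(R)\ge\mu(p)R$.

**Skeletons.** Fix a large $\ell$ and set

$$
\nu=\inf_{\ell\le s\le2\ell}\frac{m_p(s)}s-\ell^{-\kappa},\qquad\xi=\ell^{-\kappa/4},\qquad\beta=\ell^{\kappa/2-1}.
$$

Suppose that a self-avoiding $\Xi$-path from $0$ to $Re_1$ has weight at most $(1-\xi)\nu R$. Remove its last step, which has length $o(R)$. Put $q_0=0$, and let $q_i$ be the first vertex after $q_{i-1}$ at distance at least $\ell$ from it. The increments $z_i=q_i-q_{i-1}$ satisfy $\sum_i|z_i|\ge R-o(R)$.

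Call $i$ *cheap* if the subpath from $q_{i-1}$ to $q_i$ has weight below $\nu|z_i|$. A cheap index has $|z_i|\le2\ell$, because the last step of its subpath has length at least $|z_i|-\ell$. The increments that are not cheap have total length at most $(1-\xi)R$. Hence, for large $R$,

$$
\sum_{i\text{ cheap}}|z_i|-\frac\xi2\sum_{i\text{ not cheap}}|z_i|\ge\frac{\xi R}3 .
$$

The cheap subpaths have disjoint sets of interior vertices, and these sets avoid the $q_i$. Apply the Mecke formula to the $q_i$, then the BK inequality and (A.2) to the cheap subpaths. An exponential Markov bound with parameter $\beta$ gives

$$
\mathbb P\big(\mathsf T_p(0,Re_1)\le(1-\xi)\nu R\big)\le e^{-\beta\xi R/3}\sum_{k\ge1}\sigma^k, \tag{A.3}
$$

where

$$
\sigma=\int_{|z|\ge\ell}e^{-\beta\xi|z|/2}\,dz+C\ell^de^{2\beta\ell-\ell^\kappa}.
$$

For $\ell$ large, uniformly in $p$, we have $\sigma\le1/2$. Since $(1-\xi)\nu\ge\mu(p)-o(1)$ as $\ell\to\infty$, (A.3) proves the exponential decay.

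It also shows that $\mu(p)\ge(1-\xi)\nu$. So some $s\in[\ell,2\ell]$ satisfies $m_p(s)\le(\mu(p)+C\ell^{-\kappa/4})s$. Given a large $R$, apply this with $\ell=\sqrt R$ and use subadditivity to obtain

$$
m_p(R)\le\mu(p)R+CR^{1-\kappa/8}.
$$

Together with (A.2), this completes the proof. ∎

### A.4 Proof of Proposition 3.2

The next lemma removes the two extra points that a path may use.

**Lemma A.3.** *Let $\mathcal Q$ be a deterministic Borel family of self-avoiding paths in $B(0,R)$. Let $\mathcal Q^+$ consist of the paths obtained from them by moving at most two vertices by at most $1$. Then*

$$
\mathbb P(\text{some path of }\mathcal Q\text{ is almost in }\Xi)\le CR^{2d}\,\mathbb P(\text{some path of }\mathcal Q^+\text{ has all its vertices in }\Xi).
$$

*Proof.* Cover $B(0,R)$ by $O(R^d)$ balls of diameter $1$, and fix two of them. Consider the event that a path of $\mathcal Q$ is almost in $\Xi$, with its two extra points in these balls. This event is increasing.

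By the Harris inequality, requiring in addition that both balls meet $\Xi$ reduces its probability by at most a constant factor. The extra points can then be moved into $\Xi$. Now sum over the pairs of balls. ∎

To prove the proposition, take a $1$-net of $B(0,R+1)$ and a grid of exponents of mesh at most $1/R$. For two net points $u_0,v_0$ and a grid exponent $p$,

$$
\big|\mathsf T_p(u_0,v_0)-\mu(p)|u_0-v_0|\big|\le R^{1-c} \tag{A.4}
$$

with probability at least $1-e^{-R^c}$. This follows from Lemma A.2 if $|u_0-v_0|\ge\sqrt R$, and from Lemma A.1(b) otherwise. A union bound makes (A.4) simultaneous, with all minimisers contained in $B(0,CR)$.

For paths in that ball and $p'\ge p$, we have $L_{p'}\le(CR)^{p'-p}L_p$. Also, $\mu(\cdot)$ is Lipschitz. For (i), round $p$ down to the grid and move the ends of a minimiser, using (A.1).

For (ii), take a smaller $c$, and let $\mathcal Q$ be the family of self-avoiding paths that violate the stated bound for some $p$. Erasing loops reduces the claim to this family. Suppose a path of $\mathcal Q^+$ has all its vertices in $\Xi$. After rounding $p$ up and moving its ends to the net, it contradicts (A.4). Lemma A.3 finishes the proof. ∎

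### A.5 Proof of Proposition 3.3

Let $E(R,t)$ be the event that some path with all vertices in $\Xi$ joins $B(0,1)$ to $B(Re_1,1)$ with $L_\alpha\le t-2^\alpha$. Put $\varphi(R,t)=-\log\mathbb P(E(R,t))$.

Two consecutive such paths can be joined by a step of length at most $2$. The Harris inequality therefore gives

$$
\varphi(R+R',t+t')\le\varphi(R,t)+\varphi(R',t').
$$

The function $\varphi$ is locally bounded on $\{t>2^\alpha\}$, because a fine enough chain of points has arbitrarily small weight. By Fekete's lemma, $\varphi(R,\lambda\mu R)/R$ has a finite limit. The limit is non-increasing in $\lambda$. It is convex by the displayed inequality, and hence continuous.

We have $E(R,t)\subset\{\mathsf T_\alpha(0,Re_1)\le t\}$. Conversely, by the Harris inequality and (A.1),

$$
\mathbb P(\mathsf T_\alpha(0,Re_1)\le t)\le C\,\mathbb P\big(E(R,(t^{1/\alpha}+4)^\alpha+2^\alpha)\big).
$$

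So the limit equals $I(\lambda)$.

The function $I$ vanishes for $\lambda>1$ by the definition of $\mu$, and at $\lambda=1$ by continuity. It is positive for $\lambda<1$ by Lemma A.2. By Hölder's inequality, a path from $0$ to $Re_1$ of weight at most $\lambda\mu R$ has at least $(\lambda\mu)^{-1/(\alpha-1)}R$ steps. Lemma A.1(a) then gives $I(0+)=\infty$.

For (i), use Lemma A.3, (A.1) and a union bound over a net. Up to a polynomial factor, it suffices to treat fixed points $u,v$ with $R-O(1)\le|u-v|\le11R$, and the event that

$$
\mathsf T_p(u,v)\le t:=(\lambda+o(1))\mu|u-v|\quad\text{for some }p\in[\alpha,\alpha+s_R].
$$

By Lemma A.1(a), outside an event of probability $e^{-(I(\lambda)+1)R}$, a self-avoiding path realising this has at most $CR$ steps. Hölder's inequality then gives

$$
L_\alpha\le(CR)^{1-\alpha/p}\,t^{\alpha/p}=(1+o(1))\,t .
$$

The claim follows from (2.2) and the continuity of $I$.

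For (ii), fix $R_0$ with $\varphi(R_0,\lambda\mu R_0)\le(I(\lambda)+\xi)R_0$. Intersect $\lceil(R+2)/R_0\rceil$ consecutive translates of $E(R_0,\lambda\mu R_0)$ and apply the Harris inequality. The joined path has steps bounded in terms of $R_0$, and weight at most $\lambda\mu R+C$. Stop it at its first vertex at distance at least $R$ from its start. ∎
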